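# SHORT PROOFS OF SECOND-ORDER REGRET BOUNDS FOR NONLINEAR CONTEXTUAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper proves a regret bound with leading term $\widetilde O\big(\sqrt{d_{\mathcal F}\log N_{\mathcal F}\sum_t\sigma_t^2}\big)$ for nonlinear contextual bandits with unknown variances $\sigma_t^2$. Here $d_{\mathcal F}$ and $N_{\mathcal F}$ are the Eluder dimension and covering number of the reward class. That proof sorts the data into levels and fits the first two moments of the reward on every level. We give a short proof without levels, in which one weight per round serves both moments. It keeps the assumptions and the oracle efficiency, and its only external tool is Ville's inequality. A second short proof needs no model of the second moment. It gives the same leading term and a smaller lower-order term under realizability of the mean alone, although its algorithm is not oracle-efficient.

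## 1 INTRODUCTION

In a contextual bandit, an agent repeatedly chooses an action and observes a noisy reward. Less noise should mean less regret. Second-order bounds express this by replacing the number of rounds $T$ with the total variance $\Lambda=\sum_{t\le T}\sigma_t^2$, which the agent does not know.

For a general reward class $\mathcal F$, Jia et al. (2024) and Pacchiano (2025) obtained the leading term $d_{\mathcal F}\sqrt{\Lambda\log N_{\mathcal F}}$, whereas the lower bound of Jia et al. grows only as $\sqrt{d_{\mathcal F}\Lambda}$. The paper *Multi-Level Regression for Nonlinear Contextual Bandits and RL*, cited as [MLR], closes this gap when a class $\mathcal G$ realizing the second moment is also given. Write $\kappa_{\mathcal H}=d_{\mathcal H}\log N_{\mathcal H}$ for a class $\mathcal H$. The main result of [MLR], its Theorem 4.2, is that the oracle-efficient algorithm UCB-MLR satisfies

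$$\mathrm{Regret}(T)=\widetilde O\Big(\sqrt{\kappa_{\mathcal F}\Lambda}+\max\{1,C\}R\kappa_{\mathcal F}\Big),\qquad C=\max\{1,c_v\}\sqrt{\kappa_{\mathcal G}/\kappa_{\mathcal F}},\tag{1.1}$$

with high probability. Here $R$ is the reward range and $c_v$ is a moment constant. The proof follows two families of levels through a case analysis, which prompts the question:

*How much of this structure does the bound (1.1) need?*

Table 1: Second-order bounds with unknown variances. Efficiency in the first two rows is as reported in [MLR].

| Result | Regret, up to logarithms | Uses $\mathcal G$ | Levels | Oracle-efficient |
|---|---|---|---|---|
| Jia et al. (2024), Pacchiano (2025) | $\sqrt{d_{\mathcal F}\kappa_{\mathcal F}\Lambda}+R\kappa_{\mathcal F}$ | No | Yes | Yes |
| [MLR] | (1.1) | Yes | Yes | Yes |
| Theorem 4.1 | (1.1) with $c_v$ replaced by $1$ | Yes | No | Yes |
| Theorem 5.1 | $\sqrt{\kappa_{\mathcal F}\Lambda}+R\kappa_{\mathcal F}$ | No | No | No |

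We show that little of it is needed.

- **A short proof at full strength.** Theorem 4.1 attains (1.1) with two weighted regressions that share their weights. The complete proof is Appendices A–C, including the concentration and Eluder lemmas.
- **A second proof without $\mathcal G$.** Theorem 5.1 replaces both regressions with one potential function. It removes the factor $C$, a question left open in [MLR], at the price of enumerating a cover of $\mathcal F$.

Both proofs simplify the algorithm along with the analysis. For readers who want the guarantee for UCB-MLR itself, Appendix E derives it from the same two lemmas, with confidence radii of the original order. We do not treat the extension to reinforcement learning in [MLR].

**Notations** We write $[n]=\{1,\dots,n\}$ and $\mathcal H-\mathcal H=\{f-f':f,f'\in\mathcal H\}$. The least size of an $\ell_\infty$ $\epsilon$-cover of $\mathcal H$ by its own members is $\mathcal N(\mathcal H,\epsilon)$. In our results, $\widetilde O$ hides only constants and powers of $\log(T/\delta)$, where $T\ge2$ and $\delta\in(0,1)$.

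## 2 RELATED WORK

**Weighted and Multi-Level Regression** The levels of [MLR] descend from the linear algorithm of Zhao et al. (2023). A different approach divides each squared residual by a number that dominates both the variance and the uncertainty. It appears in Zhou & Gu (2022) for linear models, and in Jia et al. (2024) and Ye et al. (2025) for nonlinear bandits with known variances.

The closest precursor of Section 4 is Huang et al. (2024). They apply this weighting in reinforcement learning to a hierarchy of estimated moments, each with its own weights. We take the weighting principle from them, and Lemma 4.2 is a version of their concentration theorem with a short proof. Our final self-bounding step follows [MLR], but sharing the weights reduces it to one inequality.

**Weighted Eluder Bounds** Statements like Lemma 4.3 are known (Ye et al., 2023; Jia et al., 2024), and the dyadic grouping in its proof is standard. The usual counting argument builds disjoint subsequences (Russo & Van Roy, 2013). We use sampling and deletion instead, as in the alteration method (Alon & Spencer, 2016).

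**Adapting to Unknown Variance** Wang et al. (2024) obtain a square-root dependence on the dimension by modeling the whole reward distribution. Under realizability of the mean alone, Pacchiano (2025) suggests that $\sqrt{\kappa_{\mathcal F}\Lambda}$ is the right leading term. We know of no earlier proof of that rate.

Section 5 draws on confidence sets built from online predictions (Abbasi-Yadkori et al., 2012) and on tuning by a running sum (Auer et al., 2002). Its update is a relative of Prod (Cesa-Bianchi et al., 2007), a variant of which Jia et al. (2024) use with revealed variances. Its supermartingale is of the betting type (Waudby-Smith & Ramdas, 2024). Li & Jun (2025) use betting for variance-adaptive regression on i.i.d. data.

## 3 PRELIMINARIES

**Nonlinear Contextual Bandits** In round $t\in[T]$ the agent sees a set $\mathcal X_t\subseteq\mathcal X$, picks $x_t\in\mathcal X_t$ and observes $y_t\in[0,R]$. Let $\mathbb E_t$ and $\mathrm{Var}_t$ condition on everything up to and including $x_t$. We have $\mathbb E_ty_t=f_*(x_t)$ and $\mathrm{Var}_ty_t=\sigma_t^2$, and

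$$\mathrm{Regret}(T)=\sum_{t\in[T]}\Big(\max_{x\in\mathcal X_t}f_*(x)-f_*(x_t)\Big).$$

As in [MLR], the maxima and minima required by the algorithms are assumed to be attained.

**Assumption 3.1.** A known class $\mathcal F$ of $[0,R]$-valued functions contains $f_*$.

**Assumption 3.2.** A known class $\mathcal G$ of $[0,R^2]$-valued functions contains a function $g_*$ with $\mathbb E_ty_t^2=g_*(x_t)$ for all $t$.

We rescale to $R=1$ and restore $R$ only in theorem statements. [MLR] also assumes $\mathrm{Var}_t(y_t^2)\le c_v^2\sigma_t^2$. Our theorems do not need this, since

$$\mathrm{Var}_t(y_t^2)\le\mathbb E_t\big[(y_t^2-f_*(x_t)^2)^2\big]\le4\sigma_t^2.\tag{3.1}$$

**Definition 3.3** (Eluder dimension; Russo & Van Roy, 2013). The dimension $\dim_{\mathcal H}(\theta)$ is the largest $n$ for which there are $a\ge\theta$, points $x_1,\dots,x_n$ and functions $h_1,\dots,h_n\in\mathcal H-\mathcal H$ satisfying $\sum_{s<t}h_t(x_s)^2\le a^2<h_t(x_t)^2$ for all $t\in[n]$.

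For a class $\mathcal H$ of $[0,1]$-valued functions, let $d\ge1$ and $N\ge e$ be any numbers such that

$$\dim_{\mathcal H}(\kappa/T)\le d,\quad\mathcal N(\mathcal H,\epsilon)\le N,\qquad\text{where }\kappa=d\log N,\quad\epsilon=\frac{\kappa\log N}{T^2}.$$

Put $\iota=\log(NT/\delta)$. We add the class as a subscript when needed. The values used in [MLR] qualify, because it takes this same $\epsilon$ and the Eluder scale $\sqrt{\kappa\log N}/T\le\kappa/T$.

**Widths** Given $\lambda\ge1$ and numbers $v_s\in[\kappa/T,\infty]$, define

$$\|h\|_t^2=\sum_{s<t}\frac{h(x_s)^2}{v_s},\qquad b_t(x)=\sup_{h\in\mathcal H-\mathcal H}\frac{|h(x)|}{\sqrt{1+\|h\|_t^2/\lambda}}\in[0,1].\tag{3.2}$$

Thus $b_t/\sqrt\lambda$ is the uncertainty $D_{\mathcal H}$ of [MLR], whose equation (3.1) displays its square. For $h\in\mathcal H-\mathcal H$, the definition gives

$$\|h\|_t^2\le3\lambda\quad\Longrightarrow\quad|h(x)|\le2b_t(x)\text{ for all }x.\tag{3.3}$$

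The lower bound on $v_s$ gives, for $t\in[T]$,

$$1+\|h\|_t^2/\lambda\le T^2,\qquad\sum_{s\in[T]}\epsilon/v_s\le\iota.\tag{3.4}$$

## 4 SHARED-WEIGHT REGRESSION FOR CONTEXTUAL BANDITS

### 4.1 ALGORITHM DESCRIPTION

Let $b_t^{\mathcal F}$ and $b_t^{\mathcal G}$ be the widths of the two classes, with $\lambda_{\mathcal H}=36\iota_{\mathcal H}$ and a common sequence $(v_t)$.

**Algorithm 1** (Shared-weight regression). For $t=1,\dots,T$:

1. Compute
$$\hat f_t\in\arg\min_{f\in\mathcal F}\sum_{s<t}\frac{(f(x_s)-y_s)^2}{v_s},\qquad\hat g_t\in\arg\min_{g\in\mathcal G}\sum_{s<t}\frac{(g(x_s)-y_s^2)^2}{v_s}.$$
2. Choose $x_t\in\arg\max_{x\in\mathcal X_t}\big(\hat f_t(x)+2b_t^{\mathcal F}(x)\big)$.
3. Set
$$v_t=\frac{\kappa_{\mathcal F}+\kappa_{\mathcal G}}T+4\max\{\hat g_t(x_t)-\hat f_t(x_t)^2,0\}+16b_t^{\mathcal F}(x_t)+8b_t^{\mathcal G}(x_t).$$
4. Observe $y_t$.

**Shared Weights** The widths in $v_t$ do two jobs. They cover the error of the variance estimate, and they limit the influence of a single sample. By (3.1), the same $v_t$ then suits both targets $y_t$ and $y_t^2$.

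**Computational Complexity** A round takes two weighted regressions and $|\mathcal X_t|+1$ uncertainty evaluations. These are the two primitives of UCB-MLR. In the cost model of [MLR], each takes $\widetilde O(1)$ calls to a regression oracle, so the total is again $\widetilde O(T|\mathcal X|)$ calls.

### 4.2 REGRET BOUND

**Theorem 4.1.** Under Assumptions 3.1 and 3.2, with probability at least $1-2\delta$, Algorithm 1 satisfies

$$\mathrm{Regret}(T)=\widetilde O\Big(\sqrt{\kappa_{\mathcal F}\Lambda}+R\kappa_{\mathcal F}+R\sqrt{\kappa_{\mathcal F}\kappa_{\mathcal G}}\Big).$$

*Proof.* Section 4.3 outlines the argument, and Appendices A–C give it in full. □

Since $\sqrt{\kappa_{\mathcal F}\kappa_{\mathcal G}}\le C\kappa_{\mathcal F}$, this gives (1.1).

### 4.3 PROOF SKETCH

**Concentration** The first lemma applies to either moment.

**Lemma 4.2.** Let $z_t\in[0,1]$ be observed in round $t$, with $\mathbb E_tz_t=f_*(x_t)$ for some $f_*\in\mathcal H$. Let $v_t\in[\kappa/T,\infty]$ be determined by the history up to and including $x_t$, and let $\lambda=36\iota$. Let $\hat f_t$ minimize $\mathcal L_t(f)=\sum_{s<t}(f(x_s)-z_s)^2/v_s$ over $\mathcal H$. With probability at least $1-\delta$, for every $t\in[T]$ such that

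$$v_s\ge\max\{\mathrm{Var}_sz_s,\ b_s(x_s)\}\quad\text{for all }s<t,\tag{4.1}$$

we have $|\hat f_t-f_*|\le2b_t$ on $\mathcal X$.

*Proof.* See Appendix A. □

**Summation of Widths** The second lemma holds for every sequence of actions.

**Lemma 4.3.** If $\lambda\ge1$, $v_t\in[\kappa/T,\infty]$ and $b_t(x_t)^2\le4v_t$ for all $t$, then

$$\sum_{t\in[T]}\frac{b_t(x_t)^2}{v_t}\le\kappa+128\lambda d\log_2^2(2T).$$

*Proof.* See Appendix B. □

For $\lambda=\widetilde O(\log N)$ and finite $v_t$, Cauchy–Schwarz therefore gives

$$U:=\sum_tb_t(x_t)=\widetilde O\big(\sqrt{\kappa V}\big),\qquad V:=\sum_tv_t.\tag{4.2}$$

Conversely, the definition of $v_t$ bounds $V$ in terms of $\Lambda$ and the two sums of widths. Together these force $V=\widetilde O(\Lambda+\kappa_{\mathcal F}+\kappa_{\mathcal G})$, and optimism bounds the regret by $4U_{\mathcal F}$.

**Remark 4.4.** The level assignment of [MLR] and its case analysis (Property 1 and Lemma E.3 there) are replaced by the Cauchy–Schwarz step (4.2). Its coupled inequalities for two bonus sums become one inequality for $V$. The variance- and range-adaptive Freedman inequality that it imports is not needed, and the Eluder bound that it imports is replaced by Lemma 4.3, proved here.

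## 5 CONTEXTUAL BANDITS WITHOUT A SECOND-MOMENT CLASS

### 5.1 ALGORITHM DESCRIPTION

All parameters now refer to $\mathcal F$, and $\lambda=48\iota\log(1+T)$.

**Algorithm 2** (Reciprocal weights). Let $\mathcal C_1\subseteq\mathcal F$ be an $\epsilon$-cover of size at most $N$. Set $W_1\equiv1$ and $E_1=1$. For $t=1,\dots,T$:

1. Choose $x_t\in\arg\max_{x\in\mathcal X_t}\max_{f\in\mathcal C_t}f(x)$.
2. Let $m_t$ and $\tau_t$ be the mean and standard deviation of $f(x_t)$ under the distribution $p_t\propto W_t$ on $\mathcal C_t$. Set
$$v_t=\kappa/T+4b_t(x_t)+\tau_t\sqrt{E_t/\iota}.$$
3. Observe $y_t$. For $f\in\mathcal C_t$, set
$$X_t(f)=\frac{(y_t-m_t)^2-(y_t-f(x_t))^2}{2v_t},\qquad W_{t+1}(f)=\frac{W_t(f)}{1-X_t(f)}.$$
4. Set $e_t=\max_{f\in\mathcal C_t}|y_t-f(x_t)|$, $E_{t+1}=E_t+e_t^2$, and
$$\mathcal C_{t+1}=\Big\{f\in\mathcal C_t:\sum_{s\le t}\frac{(f(x_s)-m_s)^2}{v_s}\le\frac\lambda2\Big\}.$$

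If the set becomes empty, play arbitrarily from then on.

**Reciprocal Weights** Suppose for illustration that $f_*$ lies in the cover. Then $1/W_t(f_*)$ is a supermartingale whatever the variances are, so $v_t$ need not dominate $\sigma_t^2$. Noise instead inflates the total weight, at a rate of about $\tau_t^2e_t^2/v_t^2$. Taking $v_t$ at least proportional to $\tau_t$ cancels the factor $\tau_t^2$. The cost then depends on how much noise there is, regardless of which actions it affects.

**Computational Complexity** The algorithm stores a weight for every member of the cover. We do not know an oracle-efficient version.

### 5.2 REGRET BOUND

**Theorem 5.1.** Under Assumption 3.1 alone, with probability at least $1-2\delta$, Algorithm 2 satisfies

$$\mathrm{Regret}(T)=\widetilde O\Big(\sqrt{d_{\mathcal F}\log N_{\mathcal F}\textstyle\sum_{t\in[T]}\sigma_t^2}+Rd_{\mathcal F}\log N_{\mathcal F}\Big).$$

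*Proof.* We compare the total weight with the weight of an approximation to $f_*$, and then apply Lemma 4.3. Lemma 4.2 is not used. See Appendix D. □

## 6 CONCLUSION

The bound (1.1) follows from ordinary weighted regression once both moments share a weight. The second-moment class is statistically unnecessary as well. We leave open whether the bound of Theorem 5.1 can be attained with a regression oracle for $\mathcal F$ alone.

## A PROOF OF LEMMA 4.2

Let $\eta_s=z_s-f_*(x_s)$, and let $\mathcal C\subseteq\mathcal H$ be an $\epsilon$-cover of size at most $N$. For $h\in\mathcal C-f_*$ and $k\in[T]$, put

$$\xi_s=\frac{h(x_s)\eta_s}{4kv_s}\,\mathbf 1\{|h(x_s)|\le kv_s,\ \mathrm{Var}_sz_s\le v_s\}.$$

Then $\mathbb E_s\xi_s=0$, $|\xi_s|\le1$ and $\mathbb E_s\xi_s^2\le h(x_s)^2/(16k^2v_s)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the process $\exp\sum_{s\le t}(\xi_s-\mathbb E_s\xi_s^2)$ is a supermartingale. By Ville's inequality (Lemma F.1) and a union bound over $(h,k)$, with probability at least $1-\delta$,

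$$\sum_{s<t}\xi_s\le\frac{\|h\|_t^2}{16k^2}+\iota\qquad\text{for all }h,k,t.\tag{A.1}$$

Fix $t$ satisfying (4.1), and take $f\in\mathcal C$ within $\epsilon$ of $\hat f_t$. Set

$$h=f-f_*,\qquad q=\sqrt{1+\|h\|_t^2/\lambda},\qquad k=\lceil q\rceil\le\min\{2q,T\}.$$

For $s<t$ we have $|h(x_s)|\le q\,b_s(x_s)\le kv_s$, so all the indicators equal one. Hence (A.1) gives $\sum_{s<t}h(x_s)\eta_s/v_s\le\|h\|_t^2/4+8q\iota$.

By (3.4), $\mathcal L_t(f)\le\mathcal L_t(\hat f_t)+2\iota$ and $\|\hat f_t-f\|_t^2\le\iota$. As $\hat f_t$ is a minimizer,

$$2\iota\ge\mathcal L_t(f)-\mathcal L_t(f_*)=\|h\|_t^2-2\sum_{s<t}\frac{h(x_s)\eta_s}{v_s}\ge\frac{\|h\|_t^2}2-16q\iota.$$

Thus $\|h\|_t^2\le36q\iota=q\lambda$. This says $q^2\le1+q$, so $q\le2$. Therefore $\|\hat f_t-f_*\|_t\le\sqrt{2\lambda}+\sqrt\iota\le\sqrt{3\lambda}$, and (3.3) finishes the proof. □

## B PROOF OF LEMMA 4.3

Write $b_t=b_t(x_t)$ and $\theta=\kappa/T$. Rounds with $b_t\le\theta$ contribute at most $T\theta=\kappa$. For every other round, choose $h_t\in\mathcal H-\mathcal H$ with

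$$h_t(x_t)^2/Q_t>\max\{\theta^2,b_t^2/2\},\qquad Q_t=1+\|h_t\|_t^2/\lambda\in[1,T^2].$$

Group these rounds by the numbers $a\in\{\theta,2\theta,4\theta,\dots\}$ and $Q\in\{1,2,4,\dots\}$ for which $a<|h_t(x_t)|\le2a$ and $Q\le Q_t<2Q$. There are at most $2\log_2^2(2T)$ groups.

Fix a group, and note that $b_t^2\le8a^2/Q$ within it. Mark each of its rounds independently with probability

$$p_t=\frac{b_t^2}{32\lambda v_t}\le\min\Big\{1,\frac{a^2}{4Q\lambda v_t}\Big\}.$$

Call $t$ *good* if it is marked and $\sum_{s<t,\ s\text{ marked}}h_t(x_s)^2\le a^2$. This sum is independent of the mark of $t$, and its mean is at most $a^2\|h_t\|_t^2/(4Q\lambda)\le a^2/2$. By Markov's inequality, $t$ is good with probability at least $p_t/2$.

The good rounds form a sequence as in Definition 3.3, so there are at most $d$ of them. Taking expectations gives $\sum_tp_t\le2d$. Each group therefore contributes at most $64\lambda d$. □

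## C PROOF OF THEOREM 4.1

Apply Lemma 4.2 to $(\mathcal F,y_t)$ and to $(\mathcal G,y_t^2)$. Both conclusions hold with probability at least $1-2\delta$. Let $K=\kappa_{\mathcal F}+\kappa_{\mathcal G}$.

We verify (4.1) for both targets by induction. It is vacuous for $t=1$. If it holds at $t$, then $|\hat f_t-f_*|\le2b_t^{\mathcal F}$ and $|\hat g_t-g_*|\le2b_t^{\mathcal G}$. So $\hat g_t(x_t)-\hat f_t(x_t)^2$ is within $4b_t^{\mathcal F}(x_t)+2b_t^{\mathcal G}(x_t)$ of $\sigma_t^2$, and

$$4\sigma_t^2\le v_t\le K/T+4\sigma_t^2+32b_t^{\mathcal F}(x_t)+16b_t^{\mathcal G}(x_t).\tag{C.1}$$

By (3.1), $v_t$ dominates the variance of both targets. It dominates both widths by definition. Hence (4.1) holds at $t+1$.

Summing (C.1) and applying (4.2) to each class gives

$$V\le K+4\Lambda+\widetilde O\big(\sqrt{KV}\big),\qquad\text{so}\qquad V=\widetilde O(\Lambda+K).$$

For every $x\in\mathcal X_t$, the choice of $x_t$ gives $f_*(x)\le\hat f_t(x_t)+2b_t^{\mathcal F}(x_t)\le f_*(x_t)+4b_t^{\mathcal F}(x_t)$. Therefore

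$$\mathrm{Regret}(T)\le4U_{\mathcal F}=\widetilde O\big(\sqrt{\kappa_{\mathcal F}V}\big)=\widetilde O\Big(\sqrt{\kappa_{\mathcal F}(\Lambda+\kappa_{\mathcal F}+\kappa_{\mathcal G})}\Big).\qquad\square$$

## D PROOF OF THEOREM 5.1

The regret is at most $T$, so we may assume $\kappa\le T$. Then $\epsilon\le\kappa/T\le1$. Write $b_t=b_t(x_t)$. Any $f,f'\in\mathcal C_t$ satisfy $\|f-f'\|_t^2\le2\lambda$, so (3.3) gives

$$|f(x_t)-f'(x_t)|\le2b_t.\tag{D.1}$$

Since $m_t$ is an average over $\mathcal C_t$, factoring the difference of squares yields

$$|X_t(f)|\le|f(x_t)-m_t|\,e_t/v_t\le1/2.$$

In particular, all weights are positive.

**The total weight** Let $\Phi_0=|\mathcal C_1|$ and $\Phi_t=\sum_{f\in\mathcal C_t}W_{t+1}(f)$. Under $p_t$, the mean of $X_t$ is $-\tau_t^2/(2v_t)$. The mean of $X_t^2$ is at most

$$\frac{\tau_t^2e_t^2}{v_t^2}\le\frac{\iota e_t^2}{E_t}\le2\iota\log\frac{E_{t+1}}{E_t},$$

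because $u\le2\log(1+u)$ on $[0,1]$. Also $\Phi_t/\Phi_{t-1}$ is at most the mean of $1/(1-X_t)$, and $1/(1-X_t)\le1+X_t+2X_t^2$. Taking logarithms, summing, and using $E_{t+1}\le1+T$, we get

$$\log\Phi_t\le\log N-\sum_{s\le t}\frac{\tau_s^2}{2v_s}+4\iota\log(1+T).\tag{D.2}$$

**The weight of a good function** Fix $f_0\in\mathcal C_1$ within $\epsilon$ of $f_*$. While $f_0\in\mathcal C_t$,

$$\mu_t:=\mathbb E_tX_t(f_0)=\frac{(f_*(x_t)-m_t)^2-(f_*(x_t)-f_0(x_t))^2}{2v_t}\ge\frac{(f_0(x_t)-m_t)^2}{4v_t}-\frac{\epsilon^2}{v_t}.$$

Consider $M_t=\prod_{s\le t}(1-X_s(f_0))e^{\mu_s}$, frozen once $f_0$ has been removed. It is a nonnegative supermartingale, because $(1-\mu)e^\mu\le1$. By Lemma F.1, it stays below $1/\delta$ with probability at least $1-\delta$. On this event, if $f_0\in\mathcal C_t$, then

$$\sum_{s\le t}\mu_s\le\log\big(W_{t+1}(f_0)/\delta\big)\le\log(\Phi_t/\delta).$$

Combining this with (D.2) and (3.4) gives

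$$\sum_{s\le t}\frac{(f_0(x_s)-m_s)^2+2\tau_s^2}{v_s}\le8\iota+16\iota\log(1+T)\le\frac\lambda2.\tag{D.3}$$

Thus $f_0\in\mathcal C_{t+1}$. By induction, $f_0$ is never removed and (D.3) holds at $t=T$.

**Summation** Let $\eta_t=y_t-f_*(x_t)$. Since $e^u\le1+2u$ on $[0,1]$, the process $\exp\sum_{s\le t}(\eta_s^2-2\sigma_s^2)$ is a supermartingale. So $\sum_t\eta_t^2\le2\Lambda+\log(1/\delta)$ with probability at least $1-\delta$. By (D.1), $e_t\le|\eta_t|+\epsilon+2b_t$, and therefore $E_{T+1}=\widetilde O(\Lambda+\kappa+U)$.

Cauchy–Schwarz and (D.3) give $\sum_t\tau_t\le\sqrt{\lambda V}/2$. Summing the definition of $v_t$ now yields

$$V\le\kappa+4U+\sqrt{12\log(1+T)\,E_{T+1}V}.$$

Hence $V=\widetilde O(\Lambda+\kappa+U)$, and (4.2) turns this into $V=\widetilde O(\Lambda+\kappa)$.

Finally, for $x\in\mathcal X_t$, optimism and (D.1) give

$$f_*(x)\le\max_{f\in\mathcal C_t}f(x_t)+\epsilon\le f_*(x_t)+2b_t+2\epsilon.$$

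So $\mathrm{Regret}(T)\le2U+2\kappa=\widetilde O(\sqrt{\kappa\Lambda}+\kappa)$. □

## E THE BOUND FOR UCB-MLR

This appendix is not used above. It shows that Lemmas 4.2 and 4.3 also give (1.1) for the algorithm of [MLR]. The case split is theirs. We assume their condition on $c_v$, and that $\kappa_{\mathcal F},\kappa_{\mathcal G}<T$ so that levels exist.

**The algorithm** For each of the two classes, let $\gamma=\sqrt{\log N}$ and $\rho_l=2^l\sqrt{\kappa/T}$, and let $L$ be the least index with $\rho_L\ge1$. Level $l\in[L]$ runs least squares over the class on the rounds with $l_s=l$, using weights $w_s^2$. Its uncertainty is

$$D_{t,l}(x)=\sup_{h\in\mathcal H-\mathcal H}|h(x)|\Big(\gamma^2\rho_0^2+\sum_{s<t,\ l_s=l}w_s^2h(x_s)^2\Big)^{-1/2}.$$

We take the radii $\beta_l=2c\gamma\rho_l$ with $c=36\iota/\gamma^2=\widetilde O(1)$. They agree with those of [MLR] up to constant and logarithmic factors. Tildes mark the quantities for $\mathcal G$.

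The action $x_t$ maximizes $\min_l(\hat f_{t,l}+\min\{1,\beta_lD_{t,l}\})$. With $\sigma^2$ a known bound on the variances, and all functions evaluated at $x_t$, the variance estimate is

$$\bar\sigma_t^2=\min_{l,\ell}\Big\{\sigma^2,\ \hat g_{t,\ell}-\hat f_{t,l}^2+\min\{1,2\beta_lD_{t,l}\}+\min\{1,\tilde\beta_\ell\tilde D_{t,\ell}\}\Big\}.$$

Let $\nu_t^2$ be $\bar\sigma_t^2$ for $\mathcal F$ and $c_v^2\bar\sigma_t^2$ for $\mathcal G$. We truncate it to $[0,1]$ so that the following rule is always defined. Let $j$ be the largest level with $\gamma D_{t,j}(x_t)>\rho_j$.

1. If there is no such $j$, discard the round.
2. If $\nu_t\le\rho_j$, set $l_t=j$ and $w_t=\rho_j/(\gamma D_{t,j}(x_t))$.
3. Otherwise, let $l_t$ be the least level with $\nu_t\le\rho_{l_t}$, and set $w_t=1$.

Put $u_t=\gamma w_tD_{t,l_t}(x_t)$, with $u_t=0$ in case 1. Every retained round has $w_t\le1$ and $\max\{u_t,\nu_t\}\le\rho_{l_t}\le2$. Let $B_t=\min\{1,\min_l\beta_lD_{t,l}(x_t)\}$.

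**Confidence** Apply Lemma 4.2 to level $l$, with $v_s=c\rho_l^2/w_s^2$ on its rounds and $v_s=\infty$ elsewhere. Then $b_t\le c\gamma\rho_lD_{t,l}=\beta_lD_{t,l}/2$, and consequently $v_s\ge\max\{\nu_s^2,b_s(x_s)\}$. The induction of Appendix C applies. With probability at least $1-(L+\tilde L)\delta$, every estimate is within its bonus of the truth, and

$$\sigma_t^2\le\bar\sigma_t^2\le\sigma_t^2+4B_t+2\tilde B_t.\tag{E.1}$$

**Summation** Apply Lemma 4.3 to each level, with $\lambda=\gamma^2$, with $v_s=\rho_0^2/w_s^2$ on its rounds and $v_s=\infty$ elsewhere. Its summands are the $u_t^2$ of that level, so $\sum_tu_t^2=\widetilde O(\kappa)$. The three cases give:

1. $B_t\le8c\kappa/T$, using level $1$.
2. $B_t\le8cu_t^2$, using level $j+1$, or using $u_t\ge1$ if $j=L$.
3. $B_t\le4c\nu_tu_t$, using level $l_t$ and $\rho_{l_t}<2\nu_t$.

Hence $\sum_tB_t=\widetilde O\big(\kappa+\sqrt{\kappa\sum_t\nu_t^2}\big)$ for each class. Put $S=\sum_t\bar\sigma_t^2$ and $K=\kappa_{\mathcal F}+\max\{1,c_v^2\}\kappa_{\mathcal G}$. Summing (E.1) gives $S\le\Lambda+\widetilde O(K+\sqrt{KS})$, so $S=\widetilde O(\Lambda+K)$. By optimism, the regret is at most $2\sum_tB_t=\widetilde O\big(\sqrt{\kappa_{\mathcal F}(\Lambda+K)}\big)$, which is (1.1). □

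## F AUXILIARY LEMMA

**Lemma F.1** (Ville, 1939). If $(M_t)_{t\ge0}$ is a nonnegative supermartingale with $M_0=1$, then $\Pr(\exists t:M_t\ge1/\delta)\le\delta$ for every $\delta\in(0,1)$.
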